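# On the Convergence of Stochastic Gradient Descent for Inconsistent Linear Inverse Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with duality maps converges for consistent linear equations, whatever the geometry of the data space. This work asks what the method computes when the equation has no solution. If the residual has no minimiser, the iterates tend to infinity almost surely. If it has one, the answer depends on the data space. When the Bregman distance of that space is symmetric up to a constant, as in $L^r$ with $1<r<\infty$, the iterates converge almost surely and in expectation to the least residual solution closest to the initial guess. In contrast, in every infinite-dimensional solution space covered by the theory, convergence can fail for the data spaces $L^1$ and $L^\infty$. It can also fail for uniformly convex and uniformly smooth data spaces arbitrarily close to a Hilbert space. Finally, we prove the regularising property under an *a priori* stopping rule that is sharp for $\ell^r$, $1<r\le 2$.

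## 1 Introduction

The subject of this work is the system

$$A_ix=y_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $A_i:X\to Y$ are bounded linear operators between real Banach spaces. We do not assume that (1.1) has a solution. In tomography, for example, the range of $A=(A_1,\dots,A_N)$ is restricted by consistency conditions, which modelling errors and outliers violate. The natural substitute for a solution is a *least residual solution*, that is, a minimiser of

$$\Psi(x)=\frac1N\sum_{i=1}^N\frac1q\|A_ix-y_i\|^q.$$

The minimiser of least norm defines the metric generalised inverse of $A$.

In Hilbert spaces the situation is classical. The Landweber iterates converge to $A^\dagger y$ if a least squares solution exists, and their norms tend to infinity otherwise [5, Theorem 6.1]. In finite dimensions, inconsistent systems are also treated by underrelaxed and extended Kaczmarz methods [3, 17].

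Banach spaces are used to model sparse solutions and non-Gaussian noise. Schöpfer, Louis and Schuster [18] extended the Landweber method to this setting. Jin and Kereta [10] proved the almost sure convergence of its stochastic version for a smooth and $p$-convex space $X$ and an *arbitrary* space $Y$. Convex penalties, nonlinear operators and convergence rates were studied in [7, 11, 12]. All these analyses assume that the exact data are attainable. Removing this assumption raises two difficulties.

1. In a Hilbert space the optimal residual cancels from the full gradient. In a Banach space it does not, since the duality map is nonlinear.
2. For attainable data, $\Psi$ is even about each minimiser. This symmetry is now lost, and gradient flows of general convex functionals need not converge in norm [1].

We show that the geometry of $Y$, which is irrelevant for consistent exact data, now decides whether SGD converges. For every $Y$, the iterates are almost surely bounded if a least residual solution exists and tend to infinity otherwise (Theorem 3.3). If the Bregman distance of $Y$ is quasi-symmetric, boundedness improves to strong convergence (Theorem 3.4). Theorem 4.1 constructs counterexamples in the absence of quasi-symmetry. Together these results give two exact criteria (Corollary 4.2):

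- An infinite-dimensional data space $L^r$ guarantees convergence if and only if $1<r<\infty$.
- The class of $a$-smooth and $b$-convex data spaces guarantees convergence if and only if $a=b=2$.

Thus the convergence for $L^{1.1}$, the space used for impulse noise in [10], cannot be deduced from its power types of smoothness and convexity. The stopping rule for noisy data changes as well (Theorem 5.1 and Proposition 5.2).

The closest work in its aims is that of Mathé and Hofmann [15]. They study the regularisation of the metric generalised inverse and the associated dichotomy, and discuss the Landweber iteration in that context. Only an excerpt of [15] was available for comparison, and no priority is claimed for the dichotomy as a principle. The contributions here are the strong convergence of SGD, the counterexamples and the stopping rule.

Several ideas are borrowed. Quasi-symmetry is a form of the property $(\Gamma)$ used by Ganichev and Kalton [6] for greedy algorithms. The role of evenness in strong convergence goes back to Bruck [2]; see Kindermann [13] for a relaxed version for gradient methods in Hilbert spaces. The telescoping argument in Theorem 3.4 descends from [8, 18, 10]. The counterexample moves through successive coordinate planes, as does Hundal's example for alternating projections [9].

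Section 2 collects the geometric tools. Section 3 proves convergence, Section 4 constructs the counterexamples, and Section 5 treats noisy data. Two auxiliary results are proved in the appendix.

Throughout, $p^*$ is the conjugate exponent of $p$, and $c,C$ are positive constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$. We write $\mathbb E_k$ for the expectation conditional on the first $k$ random indices, and a.s. for almost surely.

## 2 Preliminaries on Banach spaces

### 2.1 Duality map and Bregman distance

For $q>1$, the duality map of $Y$ is $J_q^Y=\partial(\frac1q\|\cdot\|^q)$, and $\jmath_q$ denotes any single-valued selection. It satisfies $\|\jmath_q(u)\|=\|u\|^{q-1}$ and $\langle\jmath_q(u),u\rangle=\|u\|^q$. The space is smooth if and only if $J_q^Y$ is single-valued. In that case its Bregman distance is

$$B_q^Y(u,w)=\tfrac1q\|w\|^q-\tfrac1q\|u\|^q-\langle\jmath_q(u),w-u\rangle .$$

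A space is $p$-convex if its modulus of convexity is at least $c\tau^p$, and $s$-smooth if its modulus of smoothness is at most $C\tau^s$. We abbreviate $J=J_p^X$ and $B=B_p^X$.

**Theorem 2.1** ([19, Chapter 2], [10, Lemma 3.6]). *Let $X$ be smooth and $p$-convex.*

(i) *We have $p\ge2$ and $X$ is reflexive. The map $J:X\to X^*$ is bijective and norm-to-weak continuous, and $J^{-1}$ is norm continuous.*

(ii) *$B(x,z)\ge c\|x-z\|^p$ for all $x,z\in X$.*

(iii) *If $Jx^+=Jx-\mu g$ with $g\in X^*$ and $\mu>0$, then for all $z\in X$,*
$$B(x^+,z)\le B(x,z)-\mu\langle g,x-z\rangle+C\mu^{p^*}\|g\|^{p^*}.$$

*Moreover, in an $s$-smooth space $Y$ one has $B_s^Y(u,w)\le C\|u-w\|^s$.*

### 2.2 Quasi-symmetric spaces

**Definition 2.2.** A smooth space $Y$ is *quasi-symmetric* if, for some $q>1$ and $K\ge1$,

$$B_q^Y(u,w)\le K\,B_q^Y(w,u)\qquad\text{for all }u,w\in Y.\tag{2.1}$$

In the language of [6], the function $\|\cdot\|^q$ is tame. The two lemmas below are close to results in [6], and we prove them in the form needed here. The first is proved in the appendix.

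**Lemma 2.3.** *Let $Y$ be smooth and $q,r>1$. Then, for $(u,w)\ne(0,0)$,*
$$B_q^Y(u,w)\asymp\max\{\|u\|,\|w\|\}^{q-r}B_r^Y(u,w).$$
*In particular, if (2.1) holds for one exponent, it holds for every exponent with a suitable $K$.*

**Example 2.4.** (i) For real numbers, Taylor's formula and homogeneity give

$$B_r^{\mathbb R}(s,t)\asymp\max\{|s|,|t|\}^{r-2}(s-t)^2.\tag{2.2}$$

Integrating shows that $L^r(\Omega)$ and $\ell^r$ are quasi-symmetric for $1<r<\infty$. So are their closed subspaces, and hence the Sobolev spaces $W^{m,r}(\Omega)$ with the usual norm.

(ii) A 2-smooth and 2-convex space is quasi-symmetric, since $B_2^Y(u,w)\asymp\|u-w\|^2$.

The next lemma replaces the evenness of the objective.

**Lemma 2.5.** *Let $Y$ satisfy (2.1). Fix $\rho\in Y$ and put $D(v)=B_q^Y(\rho,\rho+v)$, so that $D'(v)=\jmath_q(\rho+v)-\jmath_q(\rho)$.*

(i) *$t^{1+K}D(v)\le D(tv)\le t^{1+1/K}D(v)$ for $0\le t\le1$.*

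(ii) *$D(v)>0$ for $v\neq0$, and $\jmath_q$ is norm continuous.*

(iii) *With $\kappa=K2^{1+K}$, we have $|\langle D'(u),v\rangle|\le\kappa\,(D(u)+D(v))$ for all $u,v\in Y$.*

*Proof.* Since $\langle D'(v),v\rangle=D(v)+B_q^Y(\rho+v,\rho)$, condition (2.1) gives

$$(1+1/K)D(v)\le\langle D'(v),v\rangle\le(1+K)D(v).$$

Integration along the ray through $v$ yields (i).

If $D(v)=0$, then (i) shows that $D$ vanishes on the whole ray. This forces $v=0$, because $D$ grows superlinearly. Part (i) also gives $D(v)=O(\|v\|^{1+1/K})$ as $v\to0$. As $\rho$ is arbitrary, the convex function $\frac1q\|\cdot\|^q$ is Fréchet differentiable, and hence continuously differentiable. This proves (ii).

Applying (i) at the base point $\rho+v$, we obtain

$$\begin{aligned}D(-v)&\le D(-v)-D(v)+2\langle D'(v),v\rangle=B_q^Y(\rho+v,\rho-v)\\&\le2^{1+K}B_q^Y(\rho+v,\rho)\le\kappa D(v).\end{aligned}$$

By convexity,
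$$\langle D'(u),\pm v\rangle\le D(\pm v)+\langle D'(u),u\rangle-D(u)\le\kappa D(v)+KD(u),$$
which proves (iii). ∎

## 3 Convergence analysis for exact data

We study the iteration of [10],

$$Jx_{k+1}=Jx_k-\mu_{k+1}g_{k+1},\qquad g_{k+1}=A_{i_{k+1}}^*\jmath_q(A_{i_{k+1}}x_k-y_{i_{k+1}}).\tag{3.1}$$

Here $x_0$ is deterministic, and the indices $i_k$ are independent and uniform on $\{1,\dots,N\}$. Each $x_k$ takes finitely many values, so no measurability questions arise. The following assumption is in force from now on. It covers both the standard and the generalised Kaczmarz model of [10].

**Assumption 3.1.** The space $X$ is smooth and $p$-convex, and $1<q\le p$. The step-sizes are positive and deterministic, with $\sum_k\mu_k=\infty$ and $\sum_k\mu_k^{p^*}<\infty$.

Put $t_k=\mu_1+\dots+\mu_k$ and $\Psi_*=\inf\Psi$, and let $X_{\min}$ be the possibly empty set of minimisers of $\Psi$.

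**Lemma 3.2.** *Let $z\in X$ depend only on $i_1,\dots,i_k$ and satisfy $\Psi(z)\le\alpha$. Then*

$$\|g_{k+1}\|^{p^*}\le C(1+B(x_k,z)),\tag{3.2}$$

$$\mathbb E_k[B(x_{k+1},z)]\le B(x_k,z)-\mu_{k+1}(\Psi(x_k)-\Psi(z))+C\mu_{k+1}^{p^*}(1+B(x_k,z)).\tag{3.3}$$

*The constants depend only on $X,p,q,N,\alpha$ and an upper bound $L$ for the norms $\|A_i\|$.*

*Proof.* We have $\|g_{k+1}\|\le L\big((qN\alpha)^{1/q}+L\|x_k-z\|\big)^{q-1}$. Since $(q-1)p^*\le p$, Theorem 2.1(ii) gives (3.2). Since $\mathbb E_k[g_{k+1}]\in\partial\Psi(x_k)$, Theorem 2.1(iii) then gives (3.3). ∎

We use the Robbins–Siegmund theorem [16] in the following form. Let $V_k,\eta_k\ge0$ be adapted, and suppose that
$$\mathbb E_k[V_{k+1}]\le V_k-\eta_k+\gamma_k(1+V_k)$$
for a deterministic summable sequence $\gamma_k\ge0$. Then a.s. $V_k$ converges and $\sum_k\eta_k<\infty$.

### 3.1 Arbitrary data spaces

**Theorem 3.3.** *For every Banach space $Y$, we have $\Psi(x_k)\to\Psi_*$ a.s. Moreover:*

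(i) *If $X_{\min}=\emptyset$, then $\|x_k\|\to\infty$ a.s.*

(ii) *If $z\in X_{\min}$, then a.s. $B(x_k,z)$ converges, $(x_k)$ is bounded, and $\sum_k\mu_{k+1}(\Psi(x_k)-\Psi_*)<\infty$.*

*Proof.* Fix $\alpha>\Psi_*$. Let $z_k$ minimise the coercive convex functional $B(x_k,\cdot)$ over the closed convex set $\{\Psi\le\alpha\}$, and put $V_k=B(x_k,z_k)$. Then $V_{k+1}\le B(x_{k+1},z_k)$, and $z_k=x_k$ whenever $\Psi(x_k)\le\alpha$. Thus (3.3) gives

$$\mathbb E_k[V_{k+1}]\le V_k-\mu_{k+1}(\Psi(x_k)-\alpha)_++C\mu_{k+1}^{p^*}(1+V_k).$$

Hence a.s. $V_k$ converges and $\liminf_k\Psi(x_k)\le\alpha$.

The same conclusion at a level between $\Psi_*$ and $\alpha$ shows that $V_k=0$ infinitely often. So $V_k\to0$, and therefore $\|x_k-z_k\|\to0$. Since $\Psi^{1/q}$ is Lipschitz, $\limsup_k\Psi(x_k)\le\alpha$. Letting $\alpha$ decrease to $\Psi_*$ along a sequence proves the first assertion.

A bounded subsequence of $(x_k)$ has a weak cluster point, which minimises $\Psi$ by weak lower semicontinuity. This proves (i). Part (ii) follows from (3.3) with $z$ fixed. ∎

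### 3.2 Convergence for quasi-symmetric data spaces

If $X_{\min}\neq\emptyset$, let $x^\dagger$ be the unique minimiser of $B(x_0,\cdot)$ over $X_{\min}$.

**Theorem 3.4.** *Let $Y$ be quasi-symmetric and $X_{\min}\ne\emptyset$. Then*

$$B(x_k,x^\dagger)\to0\ \text{ a.s.}\qquad\text{and}\qquad\mathbb E[B(x_k,x^\dagger)]\to0.$$

*In particular, $x_k\to x^\dagger$ in norm a.s. and $\mathbb E\|x_k-x^\dagger\|^p\to0$. If $Jx_0\in\overline{\operatorname{range}(A^*)}$, then $x^\dagger$ is the least residual solution of minimum norm.*

*Proof.* Put
$$\rho_i=A_ix^\dagger-y_i,\qquad\phi_i=A_i^*\jmath_q(\rho_i),\qquad D_i(v)=B_q^Y(\rho_i,\rho_i+v).$$
The optimality condition for $\Psi$ reads $\sum_i\phi_i=0$. Consequently,

$$G(x):=\Psi(x)-\Psi_*=\frac1N\sum_{i=1}^ND_i(A_i(x-x^\dagger)).\tag{3.4}$$

By Lemma 2.5(ii), $X_{\min}=x^\dagger+\operatorname{null}(A)$. The definition of $x^\dagger$ therefore implies that $Jx^\dagger-Jx_0$ annihilates $\operatorname{null}(A)$. By (3.1), so does $Jx^\dagger-Jx_l$ for every $l$. Under the range condition on $x_0$, the functional $Jx^\dagger$ itself annihilates $\operatorname{null}(A)$, which proves the last assertion.

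Write $d_k=x_k-x^\dagger$ and $\Delta_k=B(x_k,x^\dagger)$. The update direction splits as

$$g_{k+1}=A_i^*D_i'(A_id_k)+\phi_i,\qquad i=i_{k+1}.$$

The sums $S_k=\sum_{l\le k}\mu_l\phi_{i_l}$ have independent centred terms in a finite-dimensional space. Since $p^*\le2$, we have $\sum_l\mu_l^2<\infty$, so $S_k$ converges a.s. to some $S_\infty$. Fix a path on which this holds together with the conclusions of Theorem 3.3 for $z=x^\dagger$. Let $R=\sup_k\|d_k\|$.

The series $\sum_n\mu_{n+1}/t_n$ diverges, because $\mu_{n+1}/t_n\ge\log(t_{n+1}/t_n)$. The series $\sum_n\mu_{n+1}G(x_n)$ converges. Hence $t_nG(x_n)\to0$ along a subsequence. Along a further subsequence, $d_n$ converges weakly, and its limit lies in $\operatorname{null}(A)$.

For $n>l$, telescoping (3.1) gives

$$\begin{aligned}\Delta_n&\le\langle Jx_n-Jx^\dagger,d_n\rangle\\&=\langle Jx_l-Jx^\dagger,d_n\rangle-\langle S_n-S_l,d_n\rangle-\sum_{k=l}^{n-1}\mu_{k+1}\big\langle D'_{i_{k+1}}(A_{i_{k+1}}d_k),A_{i_{k+1}}d_n\big\rangle.\end{aligned}$$

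By Lemma 2.5(iii) and (3.4), the last sum is bounded in modulus by

$$\kappa N\Big(\sum_{k\ge l}\mu_{k+1}G(x_k)+t_nG(x_n)\Big).$$

Let $n\to\infty$ along the chosen subsequence. The first pairing tends to zero and the full sequence $(\Delta_n)$ converges, so

$$\lim_n\Delta_n\le R\,\|S_\infty-S_l\|+\kappa N\sum_{k\ge l}\mu_{k+1}G(x_k).$$

The right-hand side tends to zero as $l\to\infty$. This proves the a.s. convergence.

For the expectation, put $W_k=1+\Delta_k$. Theorem 2.1(iii) and (3.2) give $0\le W_{k+1}\le(1+\zeta_{k+1})W_k$, where

$$\zeta_{k+1}=-\mu_{k+1}\langle g_{k+1},d_k\rangle/W_k+C\mu_{k+1}^{p^*}.$$

We have $\mathbb E_k\langle g_{k+1},d_k\rangle\ge0$ and $|\langle g_{k+1},d_k\rangle|\le CW_k^{1/p^*}W_k^{1/p}=CW_k$. Thus both $\mathbb E_k[\zeta_{k+1}]$ and $\zeta_{k+1}^2$ are at most $C\mu_{k+1}^{p^*}$, and
$$\mathbb E[W_{k+1}^2]\le(1+C\mu_{k+1}^{p^*})\,\mathbb E[W_k^2].$$
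So $(\Delta_k)$ is bounded in mean square. It is therefore uniformly integrable, and $\mathbb E[\Delta_k]\to0$. ∎

**Remark 3.5.** For inconsistent data, the limit can depend on the partition into batches. Suppose that each batch carries the $\ell^r$ norm. If $q=r$, then $\Psi$ is a multiple of $\|Ax-y\|_r^r$ for every partition. If $q=2$ and each batch is a single row, the limit is an ordinary least squares solution, whatever the value of $r$. This is a structural reason for the choice $q=r$, which performed best for impulse noise in [10, Section 5].

## 4 Failure of convergence

We now consider norms that grow at different orders on the two sides of a point of a supporting line.

**Theorem 4.1.** *Let $Z$ be a Banach space containing vectors $u,v$, with $\|u\|=1$, such that for some $1\le a<b<\infty$,*

$$ct^a\le\|u+tv\|-1\le Ct^a,\qquad0\le\|u-tv\|-1\le Ct^b\qquad(0\le t\le1).\tag{4.1}$$

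*Let $Y$ contain an isometric copy of $\ell^r(Z)$ for some $1\le r<\infty$. Let $X$, $q$ and $(\mu_k)$ satisfy Assumption 3.1, with $\dim X=\infty$, and let $N\ge1$.*

*Then there are compact operators $A_i$, data $y_i$ and an initial guess $x_0$, with $X_{\min}\ne\emptyset$ and $Jx_0\in\operatorname{range}(A^*)$, for which the iterates (3.1) do not converge in norm. This holds for every selection $\jmath_q$ and every sequence of indices.*

Fix $X,q,N$ and $(\mu_k)$ as in the theorem. Call $Y$ *admissible* if the iterates converge in norm a.s. for all $A_i,y_i,x_0$ with $X_{\min}\neq\emptyset$.

**Corollary 4.2.**

(i) *An infinite-dimensional space $L^r(\Omega)$ or $\ell^r$, with $1\le r\le\infty$, is admissible if and only if $1<r<\infty$. The space $C[0,1]$ is not admissible.*

(ii) *Let $1<a\le2\le b<\infty$. All $a$-smooth and $b$-convex spaces are admissible if and only if $a=b=2$.*

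(iii) *For every $\varepsilon>0$, the space $\ell^2$ has a $(1+\varepsilon)$-equivalent norm that is 2-smooth, uniformly convex and not admissible.*

*Proof.* The positive assertions follow from Theorem 3.4 and Example 2.4.

For (i), take $Z=(\mathbb R^2,\|\cdot\|_1)$, $u=(1,0)$ and $v=(1,1)$. Then $\|u+tv\|=1+2t$ and $\|u-tv\|=1$ for $0\le t\le1$. So (4.1) holds with $a=1$ and $b=2$. Moreover, $\ell^1(Z)=\ell^1$ embeds isometrically in $L^1$, $L^\infty$ and $C[0,1]$.

For (ii), let $Z_{a,b}$ be the Day–James plane. Its norm at $(s,t)$ is the $\ell^a$ norm if $st\ge0$ and the $\ell^b$ norm if $st\le0$. It satisfies (4.1) with $u=(1,0)$ and $v=(0,1)$. By Lemma A.1, $\ell^2(Z_{a,b})$ is $a$-smooth and $b$-convex. Taking $a=2$ and $b$ close to $2$ gives (iii). ∎

### 4.1 Construction

The objective will be built from nearly one-sided penalties that act on widely separated time scales. Each penalty turns the iterate slightly, at very little cost to its norm.

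We first choose unit vectors $e_j$ such that the functionals $e_j^*=Je_j$ satisfy $\langle e_l^*,e_j\rangle=0$ for $l\ne j$. This is Day's construction [4]. Given $e_1,\dots,e_j$, take a $(j+1)$-dimensional subspace of $\bigcap_{l\le j}\operatorname{null}(e_l^*)$. On its unit sphere the map $e\mapsto(\langle Je,e_l\rangle)_{l\le j}$ is odd and continuous. By the Borsuk–Ulam theorem it has a zero $e_{j+1}$.

Number the pairs $(j,m)$, with $j\ge1$ and $0\le m\le j^2$, lexicographically by $n=1,2,\dots$, and identify each pair with its number. Fix a large integer $j_0$, and let $n_0$ be the number preceding $(j_0,0)$. For $n=(j,m)>n_0$, put

$$\tau_n=m/j^2,\qquad z_n=(1-\tau_n)e_j+\tau_ne_{j+1},\qquad f_n=\tau_ne_j^*-(1-\tau_n)e_{j+1}^*.$$

Also put $z_{n_0}=e_{j_0}$ and $f_{n_0}=-e_{j_0}^*$. All these vectors have norm at most one.

Let $n=(j,m)$ and $n_0<l\le n$. The pairing $\langle f_l,z_n\rangle$ equals $\tau_l-\tau_n$ if $l$ has first entry $j$, and $-(1-\tau_l)(1-\tau_n)$ if $l$ has first entry $j-1$. Otherwise it is zero. With $n'=(j-1,0)$, and including the case $l=n_0$, we get

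$$-1\le\langle f_l,z_n\rangle\le0\quad(n_0\le l\le n),\qquad\langle f_l,z_n\rangle=0\quad(n_0\le l<n').\tag{4.2}$$

Both $n$ and $n'$ are asymptotic to $j^3/3$. Since $b>a$, for large $j_0$ we have

$$(b/a)(n')^2\ge(n+1)^2\qquad\text{for all }n>n_0.\tag{4.3}$$

For $n\ge n_0$, let $\sigma_n=2^{-n^2/a}$ and $\lambda_n=n_0/(n(n+1))$, so that $\sum_{n\ge n_0}\lambda_n=1$. Take all $N$ blocks equal:

$$A_ix=\big(\lambda_n^{1/r}\sigma_n\langle f_n,x\rangle v\big)_{n\ge n_0},\qquad y_i=\big(-\lambda_n^{1/r}u\big)_{n\ge n_0},\qquad x_0=e_{j_0}.$$

The operators are compact, with $\|A_i\|\le\|v\|$, and $Jx_0=-f_{n_0}\in\operatorname{range}(A^*)$. The iteration does not depend on the random indices, so the example also applies to the Landweber method with these step-sizes.

The function $\varphi(t)=\|u+tv\|^r-1$ is convex, and it is non-negative by (4.1). We have

$$\Psi=\tfrac1q(1+F)^{q/r},\qquad F(x)=\sum_{n\ge n_0}\lambda_n\varphi(\sigma_n\langle f_n,x\rangle).$$

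Hence $0\in X_{\min}$.

### 4.2 Proof of Theorem 4.1

In this subsection **all constants are independent of $j_0$, $n$ and $k$**, and $j_0$ is sufficiently large.

Inequality (3.3) with $z=0$ is now deterministic. It bounds the iterates and the series $\sum_k\mu_{k+1}(\Psi(x_k)-\Psi(0))$. Since $\Psi-\Psi(0)\asymp F$ on bounded sets, there is $R\ge1$ such that

$$\|x_k\|\le R,\qquad\sum_k\mu_{k+1}F(x_k)\le C.\tag{4.4}$$

We may assume that $\sigma_{n_0}R\le1/2$. By convexity and (4.1), every subgradient of $\varphi$ at a point of $[-\sigma_nR,\sigma_nR]$ lies in

$$\Big[-\frac{\varphi(-2\sigma_nR)}{\sigma_nR},\ \frac{\varphi(2\sigma_nR)}{\sigma_nR}\Big]\subset[-C\sigma_n^{b-1},\,C\sigma_n^{a-1}].$$

For $0\ne w\in\ell^r(Z)$, the restriction of $\jmath_q(w)$ to $\ell^r(Z)$ has the form $\|w\|^{q-r}(\psi_n)_n$, with $\psi_n\in\partial(\frac1r\|\cdot\|^r)(w_n)$. Therefore $g_{k+1}=\sum_n\gamma_{k,n}f_n$, where
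$$\gamma_{k,n}\in\tfrac1r(1+F(x_k))^{q/r-1}\lambda_n\sigma_n\,\partial\varphi(\sigma_n\langle f_n,x_k\rangle).$$
In particular,

$$-C2^{-(b/a)n^2}\le\gamma_{k,n}\le C2^{-n^2}.\tag{4.5}$$

Let $T_n=2^{n^2+n}$. For $n>n_0$, the step-sizes $\mu_{k+1}$ with $t_k\in[T_n/2,T_n]$ sum to at least $T_n/2-\sup_k\mu_k\ge T_n/4$. By (4.4), there is an index $k_n$ with

$$T_n/2\le t_{k_n}\le T_n,\qquad F(x_{k_n})\le C/T_n.$$

Put $k_{n_0}=0$. The indices $k_n$ increase with $n$. We write
$$\hat x_n=x_{k_n},\qquad\xi_n=J\hat x_n,\qquad\varepsilon_n=2^{-n/(2a)}.$$

**Lemma 4.3.** *For $n=(j,m)>n_0$, the following hold.*

(i) *$\langle f_l,\hat x_n\rangle\le C\varepsilon_n/n$ for $n_0\le l\le n$.*

(ii) *$\operatorname{dist}(\xi_n,\operatorname{span}\{e_{j_0}^*,\dots,e_{j+1}^*\})\le C\varepsilon_n$.*

(iii) *$\langle\xi_n-\xi_{n-1},z_n\rangle\ge-C\varepsilon_n$.*

*Proof.* By (4.1),
$$c\lambda_l2^{-l^2}\langle f_l,\hat x_n\rangle_+^a\le F(\hat x_n)\le C/T_n.$$
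Since $\lambda_l\ge1/(2n^2)$, this gives $\langle f_l,\hat x_n\rangle_+^a\le Cn^22^{-n}$, and (i) follows.

By (4.5), the functionals $f_l$ with $l>n$ contribute to $\xi_n$ a vector of norm at most $CT_n\sum_{l>n}2^{-l^2}\le C2^{-n}$. This gives (ii).

For (iii), use the lower bound in (4.5) for $l\le n$, and the bound on the modulus for $l>n$. By (4.2) and (4.3),

$$\langle g_{k+1},z_n\rangle\le C\sum_{l\ge n'}2^{-(b/a)l^2}+C\sum_{l>n}2^{-l^2}\le C2^{-(n+1)^2}.$$

Multiply by $\mu_{k+1}$ and sum over $k_{n-1}\le k<k_n$. The result is at most $CT_n2^{-(n+1)^2}\le C2^{-n}$. ∎

To measure the cost of each turn, we introduce the quotient seminorms

$$|z|_j=\operatorname{dist}(z,E_j),\qquad E_j=\bigcap_{l=j_0}^{j+1}\operatorname{null}(e_l^*).$$

They satisfy $\max\{|\langle e_j^*,z\rangle|,|\langle e_{j+1}^*,z\rangle|\}\le|z|_j\le\|z\|$. For $n=(j,m)>n_0$, put $\nu_n=|z_n|_j$, and put $\nu_{n_0}=1$. Then $\nu_n\in[\frac12,1]$, with $\nu_n=1$ if $m\in\{0,j^2\}$. For fixed $j$, the sequence $\nu_n$ is convex in $m$, and its increments have modulus at most $2/j^2$. Define

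$$h_n=\frac{\langle\xi_n,z_n\rangle}{\nu_n},\qquad\beta_n=\begin{cases}j^{-2},&m=0,\\\nu_{n+1}-2\nu_n+\nu_{n-1},&0<m<j^2,\\0,&m=j^2.\end{cases}$$

The last case includes $n=n_0$. We have $h_{n_0}=1$, $|h_n|\le C$ and $\beta_n\ge0$. By telescoping, the $\beta_n$ with first entry $j$ sum to at most $5/j^2$.

**Lemma 4.4.** *If $n\ge n_0$ and $h_n\ge\frac12$, then*
$$\langle\xi_n,z_{n+1}\rangle/\nu_{n+1}\ge h_n-C(\beta_n+\varepsilon_n).$$

*Proof.* If $m=j^2$, then $z_{n+1}=z_n$ and $\nu_{n+1}=\nu_n$. If $m=0$, the claim follows because $\|z_{n+1}-z_n\|$ and $|\nu_{n+1}-\nu_n|$ are at most $2/j^2$. So let $0<m<j^2$.

Expand
$$\hat x_n=\sum_{l=j_0}^{j+1}\langle e_l^*,\hat x_n\rangle e_l+w,\qquad w\in E_j.$$
For $j_0\le l<j$, both $e_l^*$ and $-e_l^*$ occur among $f_{n_0},\dots,f_n$. By Lemma 4.3(i), the terms with $l<j$ have total norm at most $C\varepsilon_n$.

Write the sum of the terms with $l=j,j+1$ as $\alpha z_n-\alpha'z_{n-1}$. Then $\langle f_n,\hat x_n\rangle=-\alpha'/j^2$. Since $j^2\le Cn$, Lemma 4.3(i) gives $\alpha'\ge-C\varepsilon_n$. Replacing $\alpha'$ by its positive part, we obtain

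$$z=\alpha z_n-\alpha'z_{n-1},\qquad\alpha'\ge0,\qquad\|\hat x_n-z-w\|\le C\varepsilon_n,\qquad\|z\|+\|w\|\le C.$$

In particular, $|z|_j\le\|\hat x_n\|+C\varepsilon_n$.

By Lemma 4.3(ii), $\xi_n$ is within $C\varepsilon_n$ of a functional that annihilates $E_j$. Hence $\langle\xi_n,z\rangle\ge\|\xi_n\|\|\hat x_n\|-C\varepsilon_n$. Also $\|\xi_n\|\ge\nu_nh_n\ge\frac14$ and $\|\xi_n\|\|\hat x_n\|=\|\xi_n\|^{p^*}$. It follows that

$$\langle\xi_n,z\rangle\ge\|\xi_n\|\,|z|_j-C\varepsilon_n\qquad\text{and}\qquad\langle\xi_n,z\rangle\ge c.\tag{4.6}$$

Lemma 4.3(ii) further shows that $h':=\langle\xi_n,z_{n-1}\rangle/\nu_{n-1}$ satisfies $h'\le\|\xi_n\|+C\varepsilon_n$.

We claim that

$$h'\le h_n+C\varepsilon_n.\tag{4.7}$$

This is clear if $h'\le0$, so suppose $h'>0$. Pairing $\alpha z_n=z+\alpha'z_{n-1}$ with $\xi_n$ gives

$$\alpha\nu_nh_n=\langle\xi_n,z\rangle+\alpha'\nu_{n-1}h'.$$

Since $0<\nu_nh_n\le C$, the second bound in (4.6) shows that $\alpha\ge c$. The first bound and the triangle inequality for $|\cdot|_j$ give

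$$\alpha\nu_nh_n\ge h'\big(|z|_j+\alpha'\nu_{n-1}\big)-C\varepsilon_n\ge h'\alpha\nu_n-C\varepsilon_n.$$

Dividing by $\alpha\nu_n$ proves (4.7).

Finally, $z_{n+1}=2z_n-z_{n-1}$. Thus (4.7) yields

$$\langle\xi_n,z_{n+1}\rangle=2\nu_nh_n-\nu_{n-1}h'\ge h_n(\nu_{n+1}-\beta_n)-C\varepsilon_n,$$

and the lemma follows. ∎

*Proof of Theorem 4.1.* By Lemmas 4.3(iii) and 4.4,
$$h_{n+1}\ge h_n-C(\beta_n+\varepsilon_n)\qquad\text{whenever }h_n\ge\tfrac12.$$
Choose $j_0$ so large that $C\sum_{n\ge n_0}(\beta_n+\varepsilon_n)\le\frac12$. By induction, $h_n\ge\frac12$ for all $n$. Hence $\|\hat x_n\|^{p-1}=\|\xi_n\|\ge\frac14$.

Suppose that $x_k\to x$ in norm. Lemma 4.3(i) gives $\langle e_l^*,x\rangle=0$ for all $l\ge j_0$. Every $Jx_k$ lies in the closed span of these functionals, so
$$\|x_k\|^p=\langle Jx_k,x_k-x\rangle\to0.$$
This contradicts the lower bound on $\|\hat x_n\|$. ∎

**Remark 4.5.** If $X$ is a Hilbert space and $p=2$, translating the example gives one with $x_0=0$. We do not claim that quasi-symmetry is necessary for an individual data space, and a description of all admissible spaces is left open.

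## 5 Regularising property

Let $x_k^\delta$ be the iterates (3.1), started at $x_0$, for data satisfying $\|y_i^\delta-y_i\|\le\delta$. With $\rho_i$ and $D_i$ as in the proof of Theorem 3.4, the relevant measure of the noise is

$$\omega(\delta)=\max_i\sup_{\|v\|\le\delta}D_i(v).$$

A block with $\rho_i=0$ contributes $\delta^q/q$. For $Y=L^r$ with $1<r<\infty$, a block with $\rho_i\ne0$ contributes $O(\delta^{\min\{r,2\}})$. This follows from Lemma 2.3 and the $\min\{r,2\}$-smoothness of $L^r$.

**Theorem 5.1.** *Let $Y$ be quasi-symmetric and $X_{\min}\neq\emptyset$. If the deterministic stopping index satisfies $k(\delta)\to\infty$ and $\omega(\delta)\,t_{k(\delta)}\to0$ as $\delta\to0$, then*
$$\lim_{\delta\to0}\mathbb E[B(x_{k(\delta)}^\delta,x^\dagger)]=0.$$

*Proof.* Put $\eta_i=y_i^\delta-y_i$ and $d=x_k^\delta-x^\dagger$, and let $g_{k+1}^\delta$ be the noisy update direction. Since $\sum_i\phi_i=0$ and each $D_i$ is convex and non-negative,

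$$\begin{aligned}\mathbb E_k\langle g_{k+1}^\delta,d\rangle&=\frac1N\sum_i\langle D_i'(A_id-\eta_i),A_id\rangle\\&\ge\frac1N\sum_i\big(D_i(A_id-\eta_i)-D_i(-\eta_i)\big)\ge-\omega(\delta).\end{aligned}$$

The bound (3.2) holds for the noisy problem with $z=x^\dagger$, uniformly in $\delta\le1$. Thus $W_k^\delta=1+\mathbb E[B(x_k^\delta,x^\dagger)]$ satisfies
$$W_{k+1}^\delta\le(1+C\mu_{k+1}^{p^*})W_k^\delta+\mu_{k+1}\omega(\delta).$$
For $k(\delta)\ge l$, it follows that

$$W_{k(\delta)}^\delta\le\exp\Big(C\sum_{k>l}\mu_k^{p^*}\Big)\big(W_l^\delta+\omega(\delta)t_{k(\delta)}\big).$$

Fix $l$. The maps $\jmath_q$ and $J^{-1}$ are norm continuous, so $Jx_l^\delta\to Jx_l$ and $x_l^\delta\to x_l$ on each of the $N^l$ paths. Hence $W_l^\delta\to1+\mathbb E[B(x_l,x^\dagger)]$. Let first $\delta\to0$ and then $l\to\infty$, and apply Theorem 3.4. ∎

For consistent data and $q=p$, the stopping rule in [10, Theorem 4.3] is $\delta^pt_{k(\delta)}\to0$, for every uniformly smooth $Y$. For inconsistent data this rule no longer suffices, and the exponent given by Theorem 5.1 cannot be improved.

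**Proposition 5.2.** *Let $X=\ell^2$, $p=2$ and $Y=\ell^r$ with $1<r\le2$. Suppose that $\limsup_{\delta\to0}\delta^rt_{k(\delta)}>0$. Then there are compact $A_i$, data $y_i$ with $X_{\min}\ne\emptyset$, and noisy data with noise levels $\delta_n\to0$, such that $\|x_{k(\delta_n)}^{\delta_n}-x^\dagger\|\ge c$ on every path.*

*Proof.* Choose $\varepsilon>0$ and a decreasing sequence $\delta_n\le2^{-n}$ with $\delta_n^rt_{k(\delta_n)}\ge\varepsilon$ and $\delta_n^r\sup_k\mu_k\le\frac18$. For every $i$, put

$$A_ix=(0,\delta_1x^{(1)},\delta_2x^{(2)},\dots),\qquad y_i=(1,0,0,\dots).$$

Take $x_0=0$, so that $x^\dagger=0$. Perturb $y_i$ by $\delta_n$ in the entry corresponding to $x^{(n)}$. Only the $n$-th coordinate $s_k$ of the iterate changes, and

$$s_{k+1}=s_k+\mu_{k+1}\delta_n^r\theta_k|1-s_k|^{r-1}\operatorname{sign}(1-s_k),\qquad\theta_k=(1+\delta_n^r|1-s_k|^r)^{q/r-1}.$$

While $s_k\in[0,2]$, we have $\theta_k\in[\frac12,2]$. Each step then points towards $1$ and has length at most $\frac14$. While $s_k\le\frac12$, the increment is at least $\mu_{k+1}\delta_n^r/4$. Afterwards $s_k$ stays in $[\frac12,\frac54]$. Hence $s_{k(\delta_n)}\ge\min\{\frac12,\frac\varepsilon4\}$. ∎

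## Appendix A Technical results and proofs

*Proof of Lemma 2.3.* By homogeneity, we may assume that $\max\{\|u\|,\|w\|\}=1$. The case $u=0$ is immediate. Otherwise let $\psi$ be the norming functional of $u$, and put $\theta=\|w\|-\langle\psi,w\rangle\in[0,2]$. Then

$$B_q^Y(u,w)=B_q^{\mathbb R}(\|u\|,\|w\|)+\|u\|^{q-1}\theta.$$

If $\|u\|\ge\frac12$, then (2.2) gives $B_q^Y(u,w)\asymp(\|u\|-\|w\|)^2+\theta$. If $\|u\|<\frac12$, then $\|w\|=1$ and $B_q^Y(u,w)\asymp1$. In both cases the comparison quantity does not depend on $q$. ∎

**Lemma A.1.** *For $1<a\le2\le b<\infty$, the space $\ell^2(Z_{a,b})$ is $a$-smooth and $b$-convex.*

*Proof.* The planes $\ell^a_2$ and $\ell^b_2$ are both $a$-smooth and $b$-convex. By the Xu–Roach inequalities [19, Chapter 2], the gradient $H$ of half the squared norm of either plane satisfies, on bounded sets,

$$\|H(u)-H(w)\|\le C\|u-w\|^{a-1},\qquad\langle H(u)-H(w),u-w\rangle\ge c\|u-w\|^b.$$

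The two gradients agree on the coordinate axes, so $f=\frac12\|\cdot\|_{Z_{a,b}}^2$ is continuously differentiable. The axes cut a segment into at most three pieces, so both inequalities also hold for $\nabla f$. Integration gives

$$c\|w\|^b\le f(u+w)+f(u-w)-2f(u)\le C\|w\|^a\qquad(\|u\|,\|w\|\le1).$$

Taking $\|u\|=1$ in the upper bound shows that $Z_{a,b}$ is $a$-smooth. Taking $\|u\pm w\|=1$ in the lower bound shows that it is $b$-convex. Finally, the moduli of smoothness and convexity of $\ell^2(Z)$ are equivalent to those of $Z$ [14, Theorem 1.e.9]. ∎

## References

[1] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* 28, 1978.

[2] R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.* 18, 1975.

[3] Y. Censor, P. P. B. Eggermont and D. Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. *Numer. Math.* 41, 1983.

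[4] M. M. Day. On the basis problem in normed spaces. *Proc. Amer. Math. Soc.* 13, 1962.

[5] H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[6] M. Ganichev and N. J. Kalton. Convergence of the dual greedy algorithm in Banach spaces. *New York J. Math.* 15, 2009.

[7] R. Gu, Z. Fu, B. Han and H. Fu. Stochastic gradient descent method with convex penalty for ill-posed problems in Banach spaces. *Inverse Problems* 41, 2025.

[8] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.

[9] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.* 57, 2004.

[10] B. Jin and Z. Kereta. On the convergence of stochastic gradient descent for linear inverse problems in Banach spaces. arXiv:2302.05197, 2023.

[11] Q. Jin. On convergence rates of stochastic mirror descent method under the discrepancy principle. arXiv:2611.38552, 2026.

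[12] Q. Jin, X. Lu and L. Zhang. Stochastic mirror descent method for linear ill-posed problems in Banach spaces. *Inverse Problems* 39, 2023.

[13] S. Kindermann. Convergence of the gradient method for ill-posed problems. arXiv:1606.00274, 2016.

[14] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

[15] P. Mathé and B. Hofmann. Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon. arXiv:2606.26730, 2026.

[16] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

[17] F. Schöpfer, D. A. Lorenz, L. Tondji and M. Winkler. Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems. *Linear Algebra Appl.* 652, 2022.

[18] F. Schöpfer, A. K. Louis and T. Schuster. Nonlinear iterative methods for linear ill-posed problems in Banach spaces. *Inverse Problems* 22, 2006.

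[19] T. Schuster, B. Kaltenbacher, B. Hofmann and K. S. Kazimierski. *Regularization Methods in Banach Spaces*. De Gruyter, 2012.
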